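# Unique Games Hardness of Isolating Terminals with a Budget Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *budgeted isolating multiway cut* problem asks for an edge cut that fits a given budget and isolates as many terminals as possible. Engelberg, Könemann, Leonardi and Naor showed that $\lfloor OPT/2\rfloor$ terminals can be isolated efficiently, and that isolating $OPT-1$ is NP-hard. Assuming the Unique Games Conjecture, a proof of which was announced in 2026, we show that no factor above $1-1/\sqrt{12}\approx 0.7113$ is achievable for large $OPT$ unless $P=NP$. This holds even if the number of terminals is a large constant and the budget suffices to isolate them all. For a fixed number of terminals we give a randomized algorithm whose factor tends to $9/14\approx 0.6429$ as $OPT$ grows. For arbitrarily many terminals, we show that NP-hardness at every asymptotic factor above $1/2$ is equivalent to NP-hardness of small set expansion with the set size given in the input.

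## 1 Introduction

An instance of the *multiway cut* problem is an undirected graph with edge costs and $k$ terminals. The task is to disconnect every terminal from all the others as cheaply as possible. Dahlhaus et al. [6] proved the problem NP-hard for $k=3$ and approximated it within $2-2/k$. Călinescu, Karloff and Rabani [4] improved this factor using a linear program that embeds the graph in a simplex. We call it the *CKR relaxation*.

Engelberg, Könemann, Leonardi and Naor [7] introduced the *budgeted isolating multiway cut* (*BIMC*) problem. Here the cut may cost at most $B$, and its value is the number of terminals that it isolates. Their greedy algorithm isolates at least $\lfloor OPT/2\rfloor$ terminals, and they showed that a factor above $1-2/OPT$ is NP-hard to achieve.

These two bounds meet at $OPT=3$, so the worst-case factor is $1/3$. As $OPT$ grows, however, the algorithm may lose half of the terminals, while the lower bound accounts for the loss of only two. This paper concerns that gap.

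### 1.1 Our Results

Let $\alpha_0=1-1/\sqrt{12}<0.7114$. Our main result is that, under the Unique Games Conjecture (UGC), the following two cases are NP-hard to distinguish for every sufficiently large fixed $k$ (Corollary 1):

- all $k$ terminals can be isolated within the budget;
- at most $\alpha_0k+O(\sqrt k)$ terminals can be isolated within the budget.

The core of the proof is an example in which the CKR value of isolating all the terminals pays for isolating only $\alpha_0k+O(\sqrt k)$ of them (Theorem 1). We also show that, under the UGC, such examples determine exactly which gaps are hard for each fixed $k$ (Theorem 2).

In this setting the lower bound is within $0.07$ of the best possible. Given $\ell\le OPT$, a randomized algorithm isolates $\frac9{14}\ell-4\sqrt\ell$ terminals within the budget, in time $\binom k\ell$ times a polynomial (Theorem 3). Thus for a fixed number of terminals the asymptotic factor is neither $1/2$ nor, under the UGC and $P\ne NP$, equal to $1$.

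Finally, we ask whether the lower bound can be pushed to $1/2$ when $k$ is unbounded. We show that this is possible if and only if small set expansion, with the set size given in the input, is NP-hard for every gap parameter (Theorem 4).

### 1.2 Related Work

The UGC is due to Khot [10], and a proof was announced in [14]. We keep it as an explicit hypothesis wherever it is used.

Angelidakis, Makarychev and Manurangsi [1] showed that the integrality gap of the CKR relaxation is at least $6/5$, and Bérczi et al. [2] raised this to $1.20016$. Manokaran et al. [11] turned such gaps into hardness results under the UGC. Applying these results directly to BIMC loses much. In a symmetric instance each missing terminal can be added for at most $2B/k$, and this argument only excludes factors above roughly $0.9$.

Our example uses the triangle gadget of [1], and Lemma 1 is essentially contained in their analysis. The new step is to charge a solution for the terminals that it does *not* isolate. Our reduction follows the plan of [11], with a junta argument in the style of Chawla et al. [5]. Our algorithm adapts the rounding of Buchbinder, Naor and Schwartz [3], with a threshold density of the shape used by Sharma and Vondrák [16].

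The Small Set Expansion Hypothesis is due to Raghavendra and Steurer [15]. The easy direction of Theorem 4 is the reduction that Manurangsi [12] gave for $k$-cut. The other direction examines the instances on which the greedy algorithm is nearly tight, as Gupta, Lee and Li [9] did for $k$-cut.

## 2 Preliminaries

Throughout, $G=(V,E)$ has edge costs $c$ and terminals $S=\{s_1,\dots,s_k\}$, and we identify $s_i$ with $i$. We allow nonnegative rational costs. Positive integer costs are obtained by deleting the edges of cost zero and scaling. The set of edges leaving $U\subseteq V$ is denoted by $\delta(U)$.

**Definition 1.** *A set $F\subseteq E$* isolates *a terminal if its component in $G-F$ contains no other terminal. We write $\mathrm{iso}_j(G)$ for the minimum cost of isolating at least $j$ terminals.*

**Problem 1 (BIMC).** Given $G$ and a budget $B$, find a set of edges of cost at most $B$ that isolates the largest number of terminals. This number is denoted by $OPT$.

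**Problem 2 (Gap-BIMC$(\ell,j)$).** Given $G$ and $B$, distinguish $OPT\ge\ell$ from $OPT<j$.

Let $\Delta_k$ be the simplex of probability vectors on $[k]$, with vertices $e_1,\dots,e_k$. The CKR relaxation is

$$LP(G)=\min\Big\{\sum_{uv\in E}c(uv)\cdot\tfrac12\|x_u-x_v\|_1\ :\ x_v\in\Delta_k,\ x_{s_i}=e_i\Big\}.$$

Clearly $LP(G)\le \mathrm{iso}_k(G)$.

**Definition 2.** *Let $g(k)$ be the largest $j$ such that $\mathrm{iso}_j(G)\le LP(G)$ for every $G$ with $k$ terminals.*

A *unique game* consists of a vertex set $W$ and constraints $(w,w',\pi)$, where $\pi$ is a permutation of $[R]$. A labeling $\lambda:W\to[R]$ satisfies such a constraint if $\lambda(w')=\pi(\lambda(w))$. The *value* of the game is the largest fraction of constraints that a labeling satisfies. The UGC states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. By a *random vertex* we mean the first vertex of a uniformly random constraint.

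Let $\nu$ be a distribution on $[k]$ and let $h:[k]^R\to\{0,1\}$. The *total influence* of $h$ is $I(h)=\sum_{r=1}^R\Pr[h(y)\ne h(y^{(r)})]$, where $y\sim\nu^R$ and $y^{(r)}$ is obtained by resampling coordinate $r$.

**Junta Theorem** (Friedgut [8]; see [13, Section 10.3] for product spaces). *For all $\nu$, $K$ and $\xi>0$ there is an $M$, independent of $R$, with the following property. Every $h$ with $I(h)\le K$ agrees, with probability at least $1-\xi$, with a Boolean function of at most $M$ coordinates.*

## 3 BIMC with a Fixed Number of Terminals

We first construct the example, then convert it into a hardness result, and then give the algorithm.

### 3.1 Hardness Results

#### An Integrality Gap

Fix an integer $m\ge1$ and let $q=3m$. The *triangle gadget* of [1] has as vertices the nonnegative integer vectors $(x_1,x_2,x_3)$ with sum $q$. Two vectors are adjacent if they differ by moving one unit between two coordinates. *Corner $i$* is the vertex $qe_i$, and *side $i$* is the opposite path $x_i=0$.

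Every edge lies on one line $x_i=t$. Its cost is:

- $1$, if $1\le t\le 2m$;
- $0$, if $t>2m$;
- $\max\{1,m-r+1\}$, if $t=0$ and it is the $r$th edge from the nearer end of its side.

The total cost is $3\big((4m^2-m)+(m^2+2m)\big)=q(5m+1)$.

**Lemma 1.** *If a set $F$ of gadget edges separates each of $n$ corners from its opposite side, where $0\le n\le 3$, then $F$ costs at least $2mn$.*

*Proof.* Call the small triangles of the grid *cells*. For a cell $Z$, let $z_1,z_2,z_3$ be the integer parts of the coordinates of an interior point, and let $\bar z_i=\min\{z_i,2m\}$. For $\{i,a,b\}=\{1,2,3\}$ define

$$\Phi_i(Z)=q+\bar z_i-\bar z_a-\bar z_b .$$

Crossing an inner edge on the line $x_a=t$ changes $z_a$ between $t-1$ and $t$ and leaves the other two coordinates unchanged. Hence it changes each potential by at most the cost of the edge.

The cell at the $r$th edge from the nearer end of side $i$ has $z_i=0$ and $\{z_a,z_b\}=\{q-r,r-1\}$. So its potential $\Phi_i$ equals the cost of that edge. It follows that a dual path which enters through side $i$ and proceeds through cells to $Z$ costs at least $\Phi_i(Z)$. Moreover,

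$$\Phi_a+\Phi_b=2q-2\bar z_i\ge 2m,\qquad \Phi_1+\Phi_2+\Phi_3=3q-\sum_i\bar z_i\ge 6m. \tag{1}$$

Suppose that $F$ separates corner $i$ from side $i$, and let $X$ be the component of that corner. Every cell has zero or two edges in $\delta(X)\subseteq F$. Side $i$ has no such edge, and each of the other two sides has an odd number. Therefore $F$ contains a dual path $P_i$ joining the other two sides. By (1), $P_i$ costs at least $2m$.

If no two of these $n$ paths share a cell, they are edge-disjoint and the lemma follows. Otherwise, suppose that $P_i$ and $P_a$ share a cell. Follow $P_a$ from side $i$ to its first cell $Z$ on $P_i$. Together with the two halves of $P_i$, this gives edge-disjoint paths from $Z$ to all three sides. By (1), they cost at least $6m\ge 2mn$. $\square$

A solution saves money when one cut edge serves two isolated terminals. In the next construction, such a saving forces every non-isolated terminal to be cut off from the path between those two terminals. We choose the costs so that this expense cancels the saving.

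**Theorem 1.** $g(k)\le\alpha_0k+O(\sqrt k)$.

*Proof.* Fix $j\le k$ and write $\alpha=j/k$. The vertices of $G$ are the nonnegative integer vectors in $\mathbb Z^k$ with sum $q$ and at most three nonzero coordinates. Terminal $i$ is $qe_i$. Every three terminals span a copy of the gadget, and every two terminals $a,b$ span a path $L_{ab}$ with $q$ edges. The cost function is the sum of two parts:

- the gadget costs on every triple, divided by $\binom k3$;
- a cost of $\tau/\binom k2$ on each edge of every path $L_{ab}$, where $\tau=6m(1-\alpha)$.

Mapping $x$ to $x/q$ gives every edge length $1/q$, so

$$LP(G)\le 5m+1+\tau. \tag{2}$$

Let $F$ isolate a set $J$ of $j$ terminals. Call a pair $\{a,b\}\subseteq J$ *shared* if $F$ contains exactly one edge of $L_{ab}$. Let the number of shared pairs be $\sigma\binom k2$.

A path $L_{ab}$ contains at least $|\{a,b\}\cap J|$ edges of $F$, except that a shared pair has one fewer. Hence $F$ pays at least $\tau(2\alpha-\sigma)$ in the second part of the cost.

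For the first part, we count the pairs $(i,\{a,b\})$ with $i\notin\{a,b\}$ for which $F$ separates terminal $i$ from all of $L_{ab}$.

*The case $i\in J$.* The terminals of $J$ lie in distinct components, so at most $q$ of them, other than $a$ and $b$, can reach $L_{ab}$. This gives at least $j\binom{k-1}2-q\binom k2$ pairs.

*The case $i\notin J$.* If $\{a,b\}$ is shared, then every vertex of $L_{ab}$ is connected to $a$ or to $b$. Both are isolated, so $i$ cannot reach $L_{ab}$. This gives at least $(k-j)\sigma\binom k2$ pairs.

By Lemma 1, the first part of the cost is at least

$$\frac{2m}{\binom k3}\left(j\binom{k-1}2-q\binom k2+(k-j)\sigma\binom k2\right)\ \ge\ 6m\alpha-\frac{18m^2}{k-2}+6m(1-\alpha)\sigma .$$

When we add the two parts, the terms in $\sigma$ cancel. Subtracting (2), we obtain

$$\begin{aligned}\mathrm{iso}_j(G)-LP(G)&\ \ge\ 6m\alpha+6m(1-\alpha)(2\alpha-1)-5m-1-\frac{18m^2}{k-2}\\&\ =\ m\left(1-12(1-\alpha)^2-\frac1m-\frac{18m}{k-2}\right).\end{aligned}$$

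For $\alpha_0\le\alpha\le1$ we have $1-12(1-\alpha)^2\ge\sqrt{12}\,(\alpha-\alpha_0)$. Take $m=\lceil\sqrt k\rceil$. The difference is then positive whenever $\alpha\ge\alpha_0+C/\sqrt k$, for a suitable absolute constant $C$. $\square$

#### Hardness with respect to Unique Games

**Theorem 2.** *Fix $j\le k$, and consider Gap-BIMC$(k,j)$ on graphs with $k$ terminals. If $j\le g(k)$, the problem is solvable in polynomial time. If $j>g(k)$, it is NP-hard under the UGC.*

*Proof.* If $j\le g(k)$, it suffices to test whether $LP(G)\le B$.

Otherwise, fix a graph $G_0=(V_0,E_0)$ with costs $c_0$ such that $D=\mathrm{iso}_j(G_0)-LP(G_0)$ is positive, and fix a rational optimal solution $x$ of its relaxation. Set

$$\gamma=\frac{D}{6|V_0|},\qquad \zeta=\frac{D}{12k\,c_0(E_0)},\qquad B=LP(G_0)+\frac D3 .$$

A small rational $\eta>0$ will be chosen last.

*Construction.* Given a unique game, take the vertex set $W\times[k]^R$. For each $i$, merge all the vertices $(w,(i,\dots,i))$ into terminal $i$. We add three kinds of edges. Each is described by a distribution and a total cost, which is divided among the edges in proportion to their probabilities. Loops are discarded.

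1. For every $uv\in E_0$, with total cost $c_0(uv)$: pick a random vertex $w$ and join $(w,y)$ to $(w,y')$. Here the pairs $(y_r,y'_r)$ are independent samples from a coupling of $x_u$ and $x_v$ that disagrees with probability $\frac12\|x_u-x_v\|_1$.
2. For every $v\in V_0$, with total cost $\gamma R$: pick a random vertex $w$, a string $y\sim x_v^R$ and a uniform $r\in[R]$. Join $(w,y)$ to $(w,y^{(r)})$.
3. For every $v\in V_0$, with total cost $\gamma/\eta$: pick a random constraint $(w,w',\pi)$ and $y\sim x_v^R$. Join $(w,y)$ to $(w',y^\pi)$, where $y^\pi_{\pi(r)}=y_r$.

Since $G_0$, $k$ and $R$ are fixed, this takes polynomial time.

*Completeness.* Let $\lambda$ satisfy at least a $1-\eta$ fraction of the constraints. Assign $(w,y)$ to terminal $y_{\lambda(w)}$. This is a multiway cut. It pays $LP(G_0)$ for the first kind of edges and at most $\gamma|V_0|$ for each of the other two kinds. Its cost is therefore at most $B$.

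*Soundness.* Suppose that the game has value at most $\eta$, but a cut of cost at most $B$ isolates a set $J$ of $j$ terminals. Let $f(w,y)=i$ if $(w,y)$ is in the component of $i\in J$, and let $f(w,y)=0$ if there is no such $i$.

Fix $v\in V_0$ and $i\in J$, and let $h_w(y)$ be the indicator of $f(w,y)=i$, with $y\sim x_v^R$. We claim that

$$\mathbb E_w\,\mathrm{Var}(h_w)\le\zeta. \tag{3}$$

With $K=B/\gamma$, the edges of the second and third kinds give

$$\mathbb E_w\, I(h_w)\le K,\qquad \mathbb E_{(w,w',\pi)}\Pr_y[h_w(y)\ne h_{w'}(y^\pi)]\le K\eta .$$

Suppose that (3) fails. Call $w$ *good* if $\mathrm{Var}(h_w)\ge\zeta/2$ and $I(h_w)\le K/\zeta$. Variances are at most $1/4$, so the first condition has probability at least $2\zeta$. By Markov's inequality, $w$ is good with probability at least $\zeta$.

Choose an orthonormal basis of $L^2(x_v)$ containing the constant $1$, and expand every $h_w$ in the product basis. By the Junta Theorem, a good $h_w$ is within squared distance $\zeta/4$ of a function of $M$ coordinates, where $M$ does not depend on $\eta$ or $R$. The nonconstant basis functions on these coordinates then carry weight at least $\zeta/4$. So one of them has a coefficient of absolute value at least $\beta=\sqrt{\zeta/(4k^M)}$.

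For every $w$, consider the basis functions that depend on at most $M$ coordinates and have a coefficient of absolute value at least $\beta/2$ in $h_w$. Let $\Lambda_w$ be the set of coordinates that they use. By Parseval's identity, $|\Lambda_w|\le4M/\beta^2$.

For at least a $\zeta-4K\eta/\beta^2$ fraction of the constraints, $w$ is good and the disagreement probability is at most $\beta^2/4$. For such a constraint, corresponding coefficients of $h_w$ and $h_{w'}$ differ by at most $\beta/2$, so $\pi(\Lambda_w)$ meets $\Lambda_{w'}$. Choosing every label at random from its list, when the list is nonempty, satisfies an expected fraction of at least

$$\Big(\zeta-\frac{4K\eta}{\beta^2}\Big)\Big(\frac{\beta^2}{4M}\Big)^2$$

of the constraints. We choose $\eta$ so small that this exceeds $\eta$ for all of the finitely many $v$. This contradicts the value of the game and proves (3).

Now let $a_w(v)$ be a most likely value of $f(w,y)$ for $y\sim x_v^R$. The probability that $f(w,y)\ne a_w(v)$ is at most the probability that two independent samples get different values. By (3), its average over $w$ is at most $2k\zeta$.

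For every $w$, the labeling $a_w$ gives each terminal $i\in J$ the label $i$ and all other terminals the label $0$. Hence it defines a cut of $G_0$ that isolates $J$. Comparing with the edges of the first kind, the expected cost of this cut is at most

$$B+4k\zeta\,c_0(E_0)=LP(G_0)+\tfrac23D<\mathrm{iso}_j(G_0),$$

which is a contradiction. $\square$

Theorems 1 and 2 give our main result.

**Corollary 1.** *Assume the UGC. There is an absolute constant $C$ such that, for every sufficiently large fixed $k$, it is NP-hard to distinguish $k$-terminal instances with $OPT=k$ from those with $OPT\le\alpha_0k+C\sqrt k$. In particular, unless $P=NP$, no polynomial-time algorithm isolates $\alpha\cdot OPT-o(OPT)$ terminals for any constant $\alpha>1-1/\sqrt{12}$.*

### 3.2 An Approximation Algorithm

Given a set $J\subseteq[k]$, we use two ways of labeling the points $u\in\Delta_k$ by $J\cup\{0\}$. Both label $e_i$ by $i$ if $i\in J$, and by $0$ otherwise. Cutting the edges whose ends get different labels therefore isolates $J$.

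*Clocks* [3]. Set $\tilde u_i=u_i$ for $i\in J$, and $\tilde u_0=\sum_{i\notin J}u_i$. Draw independent exponential variables $Z_i$ of mean $1$, and label $u$ by the index $i\in J\cup\{0\}$ that minimizes $Z_i/\tilde u_i$.

*Threshold* [4]. Draw $\theta\in(0,1)$ from a density $\psi$, and order $J$ at random. Label $u$ by the first $i\in J$ with $u_i>\theta$, or by $0$ if there is none.

An *$(a,b)$-segment* of length $\epsilon$ moves mass $\epsilon$ between coordinates $a$ and $b$. Any two points $u,v$ are joined by segments of total length $\frac12\|u-v\|_1$, obtained by moving mass from the decreasing coordinates to the increasing ones. It therefore suffices to bound the probability that a segment is *cut*, that is, that its ends get different labels. By splitting and renaming, we may assume that $u_a\ge u_b$ along the whole segment.

**Lemma 2.** *Consider an $(a,b)$-segment of length $\epsilon$, and let $\chi_i$ indicate whether $i\in J$.*

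*(i) If $a,b\notin J$, the clocks do not cut the segment. Otherwise they cut it with probability at most $\epsilon(2-\tilde u_{a'}-\tilde u_{b'})$, where $i'=i$ for $i\in J$ and $i'=0$ for $i\notin J$.*

*(ii) The threshold cuts the segment with probability at most the integral, along the segment, of*

$$\chi_a\psi(u_a)+\chi_b\left(1-\tfrac12\chi_a\right)\psi(u_b).$$

*Proof.* (i) The first statement is immediate. For the second, name the ends $u,v$ so that $\tilde v=\tilde u+\epsilon(e_{b'}-e_{a'})$. When $\tilde u_i,\tilde v_i>0$, both ends get label $i$ with probability $1/\sum_l\max\{\tilde u_l/\tilde u_i,\ \tilde v_l/\tilde v_i\}$. This equals $\tilde u_{a'}-\epsilon$ for $i=a'$, equals $\tilde u_{b'}$ for $i=b'$, and equals $\tilde u_i/(1+\epsilon)$ for any other $i$. These three expressions remain valid when a coordinate vanishes. Summing over $i$ gives the bound.

(ii) The labels can differ only if $\theta$ falls in the range of $u_a$ and $a\in J$, or in the range of $u_b$ and $b\in J$. In the second case $u_a>\theta$ at both ends, almost surely. So the labels agree if $a$ belongs to $J$ and precedes $b$. $\square$

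Let

$$p=\frac9{14},\qquad \mu=p(3-2p)=\frac{54}{49},\qquad \varphi(t)=\mu\cdot\min\Big\{\frac{t}{1-p/2},\ t+\frac16\Big\}.$$

The two linear pieces meet at $t=19/54$, so $\int_0^1\varphi=\mu\left(\frac23-\frac{19}{648}\right)=\frac{59}{84}$.

**Algorithm *RND-ISO*:** Solve the CKR relaxation. Put each terminal in $J$ independently with probability $p$. With probability $84/143$ use the clocks, and otherwise use the threshold with $\psi=\frac{84}{59}\varphi$. Output the resulting cut.

**Lemma 3.** *With probability at least $1/1001$, Algorithm RND-ISO isolates at least $\frac9{14}k-2\sqrt k$ terminals at cost at most $LP(G)$. In particular, $g(k)\ge\frac9{14}k-2\sqrt k$.*

*Proof.* Consider an $(a,b)$-segment, along which $r=u_a+u_b$ is constant. If both $a$ and $b$ are in $J$, then $\tilde u_{a'}+\tilde u_{b'}=r$. If exactly one is, this sum has expectation $r+(1-p)(1-r)$. So the clocks cut the segment with probability, per unit length, at most

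$$p^2(2-r)+2p(1-p)\big(1+p(1-r)\big)=2p-p^2+p\mu(1-r).$$

For the threshold, the corresponding bound is $\frac{84}{59}$ times

$$p\,\varphi(u_a)+p\left(1-\tfrac p2\right)\varphi(u_b)\le p\mu\left(r+\tfrac16\right).$$

In the mixture the terms in $r$ cancel, leaving

$$\frac{84}{143}\Big(2p-p^2+\frac76p\mu\Big)=\frac{84}{143}\cdot\frac{333}{196}=\frac{999}{1001}.$$

By Markov's inequality, the cost is at most $LP(G)$ with probability at least $2/1001$. By Hoeffding's inequality, $|J|<pk-2\sqrt k$ has probability at most $e^{-8}<1/1001$. $\square$

**Theorem 3.** *Given a BIMC instance and a positive integer $\ell\le OPT$, a randomized algorithm finds, with high probability, a cut of cost at most $B$ that isolates at least $\frac9{14}\ell-4\sqrt\ell$ terminals. Its running time is $\binom k\ell$ times a polynomial.*

*Proof.* Try every set $I$ of $\ell$ terminals. Merge the remaining terminals into one, or add a dummy terminal of degree zero if none remain. Run *RND-ISO* repeatedly, and keep the best cut of cost at most $B$.

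For some $I$ the merged instance has a multiway cut of cost at most $B$, so its CKR value is at most $B$. Not counting the extra terminal, a successful run isolates at least $\frac9{14}(\ell+1)-2\sqrt{\ell+1}-1\ge\frac9{14}\ell-4\sqrt\ell$ terminals. $\square$

The running time is polynomial if $k=O(\log|V|)$, if $\ell$ is fixed, or if $\ell=k$.

## 4 BIMC with Arbitrarily Many Terminals

### 4.1 Hardness with respect to Small Set Expansion

For a matrix $A$ and a set $T$ of indices, write $A(T)=\sum_{a,b\in T}A_{ab}$.

**Problem 3 (SSE$(\eta)$).** The input is an integer $\ell$ and a symmetric nonnegative matrix $A$ with zero diagonal and row sums $1$. Distinguish the case that some set $T$ of size $\ell$ has $A(T)\ge(1-\eta)\ell$ from the case that every such set has $A(T)\le\eta\ell$.

The Small Set Expansion Hypothesis [15] asserts that this is NP-hard for every $\eta>0$, even when $\ell$ is a suitable fixed fraction of the number of vertices. We do not impose that restriction.

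**Problem 4 (Half-BIMC$(\epsilon)$).** Given a BIMC instance and an integer $\ell\ge1/\epsilon$, distinguish $OPT\ge\ell$ from $OPT<(\frac12+\epsilon)\ell$.

**Theorem 4.** *For all sufficiently small $\epsilon>0$, SSE$(\epsilon/2)$ reduces to Half-BIMC$(\epsilon)$, and Half-BIMC$(\epsilon)$ reduces to SSE$(O(\sqrt\epsilon))$, in polynomial time. Hence Half-BIMC$(\epsilon)$ is NP-hard for all small $\epsilon$ if and only if SSE$(\eta)$ is NP-hard for all small $\eta$.*

*Proof.* For the first reduction, let $\eta=\epsilon/2$. Instances with $\ell<1/\epsilon$ are solved by enumeration. Otherwise, use $A$ as the costs, make every vertex a terminal, and set $B=(1+\eta)\ell/2$. Isolating a set $T$ costs $|T|-A(T)/2$. So $OPT\ge\ell$ in the first case, and $OPT\le(\frac12+\eta)\ell$ in the second.

For the second reduction, scale the costs so that $B=\ell/2$. Let $j=\lceil(\frac12+\epsilon)\ell\rceil\le(1+4\epsilon)\ell/2$, and let $d_s$ be the cost of a minimum isolating cut for terminal $s$.

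If the $j$ smallest values $d_s$ sum to at most $B$, then $OPT\ge j$. If $k<\ell$, or the $\ell$ smallest values sum to more than $2B$, then $OPT<\ell$. In these cases the answer is known. Otherwise, the $j$th smallest value $d$ satisfies $1-4\epsilon\le d\le1/(1-4\epsilon)$, and

$$\sum_{s\in S}(d-d_s)^+\le jd-B=O(\epsilon\ell),\qquad \sum_{s\in I}d_s\ge B+(\ell-j)d\ge(1-4\epsilon)\ell \tag{4}$$

for every set $I$ of $\ell$ terminals.

*A matrix on the terminals.* For $f:V\to[0,1]$, let $N(f)=\sum_{uv\in E}c(uv)|f(u)-f(v)|$. If $f$ is $1$ at $s$ and $0$ at the other terminals, then its level sets isolate $s$, so $N(f)\ge d_s$.

Embed $V$ in the simplex with coordinates $S\cup\{0\}$, with each terminal $s$ at $e_s$, so as to minimize

$$\sum_{s\in S}N(x^s)+\tfrac12N(x^0).$$

Here $x^a$ is the $a$th coordinate function. This is a linear program. Put $D_s=N(x^s)\ge d_s$.

Decompose every edge into segments as in Section 3.2. Let $H_{ab}=H_{ba}$ be the total cost-weighted length of the segments between coordinates $a$ and $b$. Row $s$ of $H$ sums to $D_s$. By Lemma 2(ii) with $\psi\equiv1$, any $T\subseteq S$ can be isolated at cost at most

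$$\sum_{s\in T}D_s-\tfrac14H(T). \tag{5}$$

Fix a rational $\rho\in[\sqrt\epsilon,2\sqrt\epsilon]$, and let $S'=\{s\in S:D_s\le d+\rho\}$.

*If $OPT<j$, then $H(T)=O(\rho\ell)$ for all $T\subseteq S'$ with $|T|\le\ell$.* By averaging, some $T'\subseteq T$ with $|T'|\le j$ has $H(T')\ge H(T)/5$. Isolate $T'$ using (5), and extend it to $j$ terminals with isolating cuts of cost at most $d$ each. The total cost is at most $j(d+\rho)-H(T)/20$. It must exceed $\ell/2$, which proves the claim.

*If $OPT\ge\ell$, then $H(T)\ge(1-O(\rho))\ell$ for some such $T$.* Let a cut of cost at most $B$ isolate a set $I$ of $\ell$ terminals, with components $U_s$. Put $U=\bigcup_{s\in I}U_s$. Every cut edge is counted at most twice in $\sum_{s\in I}c(\delta(U_s))+c(\delta(U))$, so this sum is at most $\ell$. By (4), $c(\delta(U))\le4\epsilon\ell$.

Write $N=N_1+N_2$, where $N_1$ counts the edges with an end in $U$. Set

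$$P=\sum_{s\in I}N_1(x^s),\qquad Q=\sum_{a\notin I}N_1(x^a)+\sum_{s\in I}N_2(x^s),$$

where $a$ also ranges over the coordinate $0$.

Compare $x$ with the following feasible embedding. Map each $U_s$ to $e_s$, and outside $U$ move all the mass in the coordinates of $I$ to coordinate $0$. The edges with an end in $U$ now contribute at most $2B=\ell$. The contribution of the other edges drops by at least $\frac12\sum_{s\in I}N_2(x^s)$. The optimality of $x$ therefore gives $P+Q/2\le\ell$.

On the other hand, $N(x^s\mathbf 1_U)\ge d_s$ for each $s\in I$. Summing gives $P+c(\delta(U))\ge(1-4\epsilon)\ell$. Hence $P\ge(1-8\epsilon)\ell$ and $Q\le16\epsilon\ell$, and so

$$\sum_{s\in I}D_s\le P+Q\le(1+16\epsilon)\ell,\qquad H(I)\ge P-Q\ge(1-24\epsilon)\ell .$$

Together with (4), the first bound gives $\sum_{s\in I}(D_s-d)^+=O(\epsilon\ell)$. Thus $|I\setminus S'|=O(\rho\ell)$ and $\sum_{s\in I\setminus S'}D_s=O(\rho\ell)$. The set $T=I\cap S'$ proves the claim.

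*Making the matrix regular.* The restriction of $H/(d+\rho)$ to $S'$ has row sums at most $1$. Add $\lceil 2k/\rho\rceil$ new indices, and spread the deficit of each row evenly over them, symmetrically. Complete the new rows with a uniformly weighted clique. Every new entry is at most $\rho/k$, so the new entries contribute at most $\rho\ell$ to any set of size $\ell$. Since $d+\rho=1+O(\rho)$ and smaller sets can be padded to size $\ell$, the two claims give the required instance of SSE$(O(\sqrt\epsilon))$. $\square$

### 4.2 Further Discussion

We have not determined the asymptotic value of $g(k)/k$. Our bounds are

$$\tfrac9{14}-o(1)\ \le\ \frac{g(k)}k\ \le\ 1-\tfrac1{\sqrt{12}}+o(1).$$

By Theorem 2, any better example immediately improves Corollary 1. Ours uses only the two-dimensional faces of the simplex. For multiway cut, higher-dimensional faces gave the improvement in [2], and they are a natural next step here.
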